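# Positive Features for Relative Positional Encodings: The Cost Is the Number of Length Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** FourierLearner-Transformers (FLTs) approximate a relative positional encoding (RPE) mask with frequencies sampled from a density $p$, at a second moment $\sigma^2$ per sample. Linear attention, however, needs nonnegative features for the *exponential* of the mask, and there the second moment of FLT can be $e^{\Theta(\sigma)}$. We ask whether this blow-up is necessary for bounded masks, and show that the shape of $p$ decides the answer. If $p$ is a centered Gaussian, we construct exactly unbiased nonnegative features of cost $O(\sigma^2)$, which is optimal. For mixtures of $T$ centered isotropic Gaussians, with query features fixed before the mask is learned, the optimal worst-case cost is $\sigma^2\min(T,\sigma^2)$ up to logarithms. When $T\le\sqrt\sigma$, the factor $T$ is needed even for one fixed mask, and it is due to nonnegativity alone. For Gaussian mixtures with nonzero means, the exponential is unavoidable.

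## 1 INTRODUCTION

Linear attention writes each attention weight as an inner product of query features and key features. Performers (Choromanski et al., 2021) make these features nonnegative, so that the normalizer suffers no cancellation and every output is a convex combination of values.

A relative positional encoding adds a term $f(\mathbf r_i-\mathbf r_j)$ to each logit. FLTs (Choromanski et al., 2024) learn the Fourier transform $g$ of $f$ and work in two stages. They first factorize the mask with frequencies drawn from a density $p$. They then append the factors to the queries and keys, and let a Performer exponentiate.

The published guarantee covers the first stage. With $c=\|g/p\|_\infty$, it says that $O(c^2\varepsilon^{-2}\log(L/\delta))$ frequencies suffice for $L$ tokens. The second stage multiplies the Performer's second moment by about $\exp(2\|g\|_1)$ (Sec. 3). This can be exponential in $c$ even if the mask changes no attention weight by more than a constant factor. We therefore ask:

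> *If a bounded mask is cheap to sample from $p$, what do nonnegative features for its exponential cost?*

We state the answer in terms of $\sigma=(\int|g|^2/p)^{1/2}\le c$. The table shows the optimal worst-case cost when the query features do not depend on the learned $g$. The notation $\widetilde\Theta$ hides powers of $\log\sigma$.

| Sampling density $p$ | FLT | Optimal |
|---|---|---|
| Centered Gaussian | $e^{\Theta(\sigma)}$ | $\Theta(\sigma^2)$ |
| Mixture of $T$ centered isotropic Gaussians | $e^{\Theta(\sigma)}$ | $\widetilde\Theta(\sigma^2\min(T,\sigma^2))$ |
| Radially non-increasing | $e^{\Theta(\sigma)}$ | $\widetilde\Theta(\sigma^4)$ |
| Arbitrary | $e^{\Theta(\sigma)}$ | $e^{\Theta(\sigma)}$ |

The paper makes three contributions.

- We construct bounded, nonnegative and exactly unbiased features of polynomial cost for every radially non-increasing $p$ (Theorem 4.1). This covers the zero-mean Gaussians used in the FLT experiments. The mask need not be symmetric or positive definite.
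- We prove matching lower bounds for all nonnegative features, including biased ones (Theorem 4.2). The hard masks consist of windows at many scales with pinholes removed.
- We treat two RPE families proposed with FLT (Sec. 4.3). Gaussian mixture RPEs can require exponential cost. A local RPE of radius $v$ and fixed strength $C>0$ has optimal cost $\Theta(\log^2v)$, whereas FLT pays $v^{8C/\pi^2}$.

## 2 RELATED WORKS

**Linear attention with RPE.** Liutkus et al. (2021) give stochastic features for additive masks. Luo et al. (2021) and Kim et al. (2026) apply a multiplicative mask through uniform and non-uniform FFTs, which use signed Fourier representations. Wolfson and Wagner (2026) write the ALiBi matrix as a collision probability of hashed positions. That representation is nonnegative and unbiased, but collision probabilities are necessarily positive definite. ALiBi itself is unbounded and lies outside our setting. We know of no earlier subexponential bound for general bounded masks in any of the first three rows of the table.

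**Positive random features.** Likhosherstov et al. (2023) reduce the variance of Performer features. Otsuka et al. (2026) prove that all unbiased features for the softmax kernel have worst-case variance exponential in the squared input norm. Improving the generic softmax features inside FLT therefore cannot give a polynomial guarantee. Our construction also uses the boundedness of $f$ and the geometry of the positions.

**Nonnegative rank.** Our cost is a relative of the smooth rectangle bound (Jain and Klauck, 2010). Chattopadhyay, Mande and Sherif (2020) showed that the complement of the SINK function has small Fourier norm and exponential approximate nonnegative rank. The last row of the table transfers their example and entropy argument to RPEs. Our main results are the other three rows.

**Tools.** We use Krivine's (1977) rounding, Littlewood–Paley decompositions, and partitions into dyadic rings in the style of Cohen et al. (1999). The features for local RPEs adapt the dyadic range hashing of Cormode and Muthukrishnan (2005).

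## 3 PRELIMINARIES

**RPE-enhanced attention.** Tokens have positions $\mathbf r_1,\dots,\mathbf r_L\in\mathbb R^\ell$. The unnormalized attention matrix is
$$\mathbf A_{ij}=\exp\big(f(\mathbf r_i-\mathbf r_j)+\mathbf q_i^\top\mathbf k_j/\sqrt d\big),\qquad f(z)=\int e^{2\pi\mathrm i\,\xi^\top z}g(\xi)\,d\xi .$$
Fix $\ell\ge1$ and $B\ge3$. Implied constants depend only on $\ell$ and $B$. For a probability density $p$, define
$$\mathcal F(p,\sigma)=\Big\{f:\mathbb R^\ell\to[-B,B]\ :\ \int|g|^2/p\le\sigma^2\Big\}.$$
The integral is the second moment of one FLT frequency sample. It lies between $\|g\|_1^2$ and $c^2$, so all our upper bounds also hold with $c$ in place of $\sigma$.

**Definition 3.1 (Positive RPE features).** *Positive features* for $f$ are jointly distributed random variables $U(x),V(y)\ge0$ such that
$$\mathbb E[U(x)V(y)]=e^{f(x-y)}\qquad\text{for all }x,y\in\mathbb R^\ell.$$
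They have *cost* $\kappa$ if $U(x)V(y)\le\kappa$ always. Their *second moment* is $\sup_{x,y}\mathbb E[U(x)^2V(y)^2]$. An *oblivious scheme* for a class consists of one family $U$ and a family $V_f$ for each $f$ in the class.

*Discussions.* The second moment is at most $e^B\kappa$. We bound the cost from above and the second moment from below, so the table holds for both. Obliviousness lets the query features be drawn before $g$ is learned, and lets each key have its own RPE. FLT has this property once the weights $g/p$ are moved to the key side.

**The second stage of FLT.** In real coordinates, FLT with $r$ frequencies appends vectors $a(x),b(y)$ of squared norm $r^{-1}\sum_t|g(\xi_t)|/p(\xi_t)$. The Performer feature of $a$ is $\exp(\omega^\top a-\|a\|^2/2)$, where $\omega$ is standard Gaussian. Hence
$$\mathbb E[U(x)^2V(y)^2]=e^{\|a\|^2+\|b\|^2+4a^\top b}\ \longrightarrow\ e^{2\|g\|_1+4f(x-y)}\qquad(r\to\infty).\tag{1}$$

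## 4 METHOD

### 4.1 Attention from positive RPE features

**Algorithm 1.** The inputs are queries, keys, a value matrix $\mathbf V$, positions, and a width $R$.

1. Draw independent copies $(U_t,V_t)$ of the RPE features, for $t\le R$.
2. Independently, draw scalar Performer features $\phi_t$ for $\exp(\mathbf q^\top\mathbf k/\sqrt d)$.
3. Set $\mathbf Q'_{it}=U_t(\mathbf r_i)\phi_t(\mathbf q_i)$ and $\mathbf K'_{jt}=V_t(\mathbf r_j)\phi_t(\mathbf k_j)$.
4. Return $\operatorname{diag}(\mathbf Q'(\mathbf K'^\top\mathbf 1))^{-1}\mathbf Q'(\mathbf K'^\top\mathbf V)$.

The matrix $\mathbf Q'\mathbf K'^\top/R$ is nonnegative and unbiased for $\mathbf A$. The mask multiplies the second moment of each sample by at most $e^B\kappa$, in place of (1).

Let $0<\varepsilon<1$ and $R\ge3e^B\kappa\varepsilon^{-2}\log(2L^2/\delta)$. By the Chernoff bound, with probability at least $1-\delta$,
$$\frac1R\sum_tU_t(\mathbf r_i)V_t(\mathbf r_j)=(1\pm\varepsilon)\,e^{f(\mathbf r_i-\mathbf r_j)}\qquad\text{for all }i,j.\tag{2}$$

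### 4.2 Theoretical analysis

**Theorem 4.1 (Upper bounds).** *For $\sigma\ge2$, the class $\mathcal F(p,\sigma)$ has an oblivious scheme of cost*

*(a) $O(\sigma^2)$, if $p$ is a centered Gaussian;*

*(b) $O(T\sigma^2\log^2\sigma)$, if $p$ is a mixture of $T$ centered isotropic Gaussians;*

*(c) $O(\sigma^4\log\sigma)$, if $p$ is radial and non-increasing;*

*(d) $2e^{14\sigma}$, for every $p$.*

*In case (c), each individual $f$ has positive features of cost $O(\sigma^3\log\sigma)$.*

For Gaussian $p$, part (a) and (2) give the exponentiated mask the same sample complexity that FLT proves for the mask itself.

The proof splits space into pieces on which the mask has bounded Hilbert norm and is cheap to exponentiate. Hashing identifies the piece that contains the query. We arrange for hash collisions to contribute an exact constant, which is subtracted from $e^f$ in advance.

**Theorem 4.2 (Lower bounds).** *Let $\sigma$ exceed an absolute constant, and let $T\ge2$.*

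*(a) For some mixture $p$ of at most $T$ centered isotropic Gaussians, every oblivious scheme for $\mathcal F(p,\sigma)$ has second moment $\Omega(\sigma^2\min(T,\sigma^2)/\log^6\sigma)$.*

*(b) For some such mixture and a single $f\in\mathcal F(p,\sigma)$, all positive features have second moment $\Omega(\sigma^2\min(T,\sqrt\sigma)/\log^6\sigma)$.*

*(c) If $p$ is a centered Gaussian, some $f\in\mathcal F(p,\sigma)$ requires second moment $\Omega(\sigma^2)$ and has $\|g\|_1=\Omega(\sigma)$.*

*These bounds also hold if a relative bias of $1/10$ is allowed.*

Signed features achieve $O(\sigma^2)$ for the mask in (b), as shown in Appendix A.6. They can estimate the windows and the pinholes separately and subtract. A nonnegative feature must locate a window and avoid its pinholes at once, so the two costs multiply.

### 4.3 Instantiations

**Gaussian mixture RPEs.** Here $g$ is a real linear combination of Gaussians with arbitrary means.

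**Theorem 4.3.** *For every large integer $m$ there are a Gaussian mixture RPE $f$ and a Gaussian mixture density $p$, with $|f|\le1$ and $|g|\le mp$, such that all positive features for $f$ have second moment at least $\frac12e^{m/8}$. A relative bias of $1/10$ is allowed.*

**Local RPEs.** On integer positions, let $f(z)=C\prod_{j\le\ell}\mathbb I[|z_j|\le v_j]$, with $C>0$ and integers $v_j\ge1$. Put
$$D=\prod_j2\big(1+\lfloor\log_2(2v_j+1)\rfloor\big),\qquad \mathcal L=\prod_j\int_0^1\Big|\frac{\sin((2v_j+1)\pi\xi)}{\sin\pi\xi}\Big|\,d\xi .$$
Each integral is a Lebesgue constant, equal to $\frac4{\pi^2}\log v_j+O(1)$, so $\mathcal L\asymp D$. The Fourier series of $f$ has $L^1$ norm $C\mathcal L$, so (1) is at least $e^{2C\mathcal L}$.

**Theorem 4.4.** *Let $\gamma=e^C-1$. The local RPE has positive features of cost $(1+\gamma D)^2$. All unbiased features, signed or not, have second moment at least $(1+\gamma\mathcal L)^2/9$.*

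For a cube of radius $v$ in three dimensions, this replaces $\exp(\Theta(\log^3v))$ by $\Theta(\log^6v)$.

## 5 CONCLUSIONS

A bounded RPE can be exponentiated with nonnegative features at polynomial cost whenever its frequencies come from a radially non-increasing density. For oblivious schemes, the worst-case overhead is the number of length scales in that density, up to logarithms, until it saturates at $\sigma^2$.

One exponent remains open. For features tailored to a single mask and general radially non-increasing $p$, we place the worst-case exponent of $\sigma$ only in $[5/2,3]$. The work is also purely theoretical. The constants in Theorem 4.1 are large, and we do not bound the time needed to evaluate its features. The features of Theorem 4.4 need one hash evaluation each.

## References

- A. Chattopadhyay, N. Mande, S. Sherif. The log-approximate-rank conjecture is false. *J. ACM*, 2020.
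- K. Choromanski et al. Rethinking attention with Performers. *ICLR*, 2021.
- K. Choromanski, S. Li, et al. Learning a Fourier transform for linear relative positional encodings in Transformers. *AISTATS*, 2024. arXiv:2302.01925.
- A. Cohen, R. DeVore, P. Petrushev, H. Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. *Amer. J. Math.*, 1999.
- G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms*, 2005.
- R. Jain, H. Klauck. The partition bound for classical communication complexity and query complexity. *CCC*, 2010.
- B. Kim, A. Sehanobish, A. Dubey, M. Oh, K. Choromanski. RelFlexformer: efficient attention 3D-Transformers for integrable relative positional encodings. arXiv:2605.10706, 2026.
- J.-L. Krivine. Sur la constante de Grothendieck. *C. R. Acad. Sci. Paris*, 1977.
- V. Likhosherstov et al. FAVOR#: sharp attention kernel approximations via new classes of positive random features. arXiv:2302.00787, 2023.
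- A. Liutkus et al. Relative positional encoding for Transformers with linear complexity. *ICML*, 2021.
- S. Luo et al. Stable, fast and accurate: kernelized attention with relative positional encoding. *NeurIPS*, 2021.
- H. Otsuka, D. Chijiwa, D. Fujiki, S. Takeuchi, M. Motomura. Can we linearize Transformers without training? arXiv:2612.18631, 2026.
- D. Wolfson, T. Wagner. Positional LSH: binary block matrix approximation for attention with linear biases. arXiv:2605.09472, 2026.

## A OMITTED THEORETICAL RESULTS AND PROOFS

Hilbert spaces are real and separable, and partitions are countable.

### A.1 Unbiased building blocks

Krivine's construction gives mean-zero random signs $X(u),Y(v)$, indexed by the unit vectors of a Hilbert space, with $\mathbb E[X(u)Y(v)]=\frac2\pi\log(1+\sqrt2)\langle u,v\rangle$. The constant exceeds $1/2$. Rescaling gives mean-zero variables in $[-1,1]$, indexed by the unit ball, with $\mathbb E[X(u)Y(v)]=\langle u,v\rangle/2$.

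**Lemma A.1 (Exponentiation).** *There are variables $U(\phi)\in[0,\frac32]$ of mean one, for $\|\phi\|\le1$, and $V(a)\in[0,\frac43e^{14\|a\|}]$, for all $a$, such that $\mathbb E[U(\phi)V(a)]=e^{\langle\phi,a\rangle}$.*

*Proof.* Write $a=tv$ with $t\ge0$ and $\|v\|=1$. Draw $n\ge0$ with probability $2^{-n-1}$, take independent copies $(X_i,Y_i)$, and set
$$U=\frac32\prod_{i\le n}\frac{1+X_i(\phi)}2,\qquad V=\frac43e^{-2t}\frac{(8t)^n}{n!}\prod_{i\le n}(1+Y_i(v)).$$
Then $\mathbb EU=1$, and $(16t)^n/n!\le e^{16t}$ gives the bound on $V$. Finally,
$$\mathbb E[UV]=e^{-2t}\sum_n\frac{(2t)^n}{n!}\Big(1+\frac{\langle\phi,v\rangle}2\Big)^n=e^{\langle\phi,a\rangle}.\qquad\square$$

**Lemma A.2 (Thinning).** *For every $A\ge1$ there are constants $0<\delta_0\le1\le K$ with the following property. Fix a partition of $\mathbb R^\ell$ into cells, a map $\phi$ into the unit ball of a Hilbert space, and $n\ge2$. There are variables $U(x)\in[0,2n]$ of mean one that serve all of the following targets. Let $Z$ be a set of cells, and let $a_0$ and $(a_C)_{C\notin Z}$ have norm at most $A$, with $|Z|+\sum_C\|a_C\|^2\le An$. Then some $V\in[0,K]$ satisfies*
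$$\mathbb E[U(x)V]=\begin{cases}e^{\langle\phi(x),a_0+a_C\rangle}-\delta_0,&x\in C\notin Z,\\0,&x\in C\in Z.\end{cases}$$

*Proof.* We first prove the statement without the term $-\delta_0$. Put each cell in a random set $S$ independently with probability $q=1/n$. Define
$$\nu_C=\|a_C\|^2,\qquad \nu(S)=\sum_{C\in S\setminus Z}\nu_C,\qquad s_C=\log\big((1-q)e^{\nu_C}+q\big)\in[0,\nu_C].$$
The weight $\omega=\mathbb I[S\cap Z=\emptyset]e^{-\nu(S)}$ satisfies
$$\mathbb E\omega=(1-q)^{|Z|}\prod_{C\notin Z}(1-q+qe^{-\nu_C})\ge e^{-2A},\qquad \mathbb E[\omega\mid C\in S]=e^{-s_C}\,\mathbb E\omega\quad(C\notin Z).$$

Work in a direct sum with one common slot and one slot per cell.

- Let $\sqrt3\,\phi'(x)$ have $\phi(x)$ in the common slot and $(\phi(x),1)$ in the slot of the cell $C(x)$ containing $x$.
- Let $a'/\sqrt3$ have $a_0$ in the common slot and $(a_C,s_C)$ in each slot $C\in S\setminus Z$.

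Take $(U',V')$ from Lemma A.1, independent of $S$, and set
$$U(x)=n\,\mathbb I[C(x)\in S]\,U'(\phi'(x)),\qquad V=\omega V'(a')/\mathbb E\omega .$$
On the cells of $Z$ the product vanishes. For $x\in C\in S\setminus Z$ we have $\langle\phi'(x),a'\rangle=\langle\phi(x),a_0+a_C\rangle+s_C$, and the factor $e^{s_C}$ cancels against $\mathbb E[\omega\mid C\in S]/\mathbb E\omega$. Also $\|a'\|^2\le3A^2+3(1+A^2)\nu(S)$. So $14\|a'\|-\nu(S)$, and hence $V$, is bounded above in terms of $A$.

Now let $\delta_0=e^{-4A}$. The function $\log(e^u-\delta_0)=\sum_jc_ju^j$ is analytic for $|u|<4A$. Put
$$\tilde\phi=\bigoplus_{j\ge0}2^{-(j+1)/2}\phi^{\otimes j},\qquad\Gamma(a)=\bigoplus_{j\ge0}2^{(j+1)/2}c_j\,a^{\otimes j}.$$
Then $\|\tilde\phi\|\le1$. On the ball $\|a\|\le2A$, the map $\Gamma$ is bounded and Lipschitz, and $e^{\langle\tilde\phi,\Gamma(a)\rangle}=e^{\langle\phi,a\rangle}-\delta_0$. Apply the first part, with a larger constant in place of $A$, to $\tilde\phi$, $\Gamma(a_0)$ and $\Gamma(a_0+a_C)-\Gamma(a_0)$. $\square$

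**Lemma A.3 (Hashing).** *Fix variables $U(x)\in[0,2n]$ of mean one, a partition of $\mathbb R^\ell$, and $0<q\le1/2$. There are variables $U^*(x)\in[0,2n/q]$ with the following property. For any $N\le1/(2q)$ distinct cells $Q_t$ and variables $V_t\in[0,K]$, there are $V^*\in[0,4K]$ and a number $b\in[0,2KqN]$ such that*
$$\mathbb E[U^*(x)V^*]=b+\sum_{t\le N}\mathbb I[x\in Q_t]\,\mathbb E[U(x)V_t].$$

*Proof.* Put each cell in $S$ independently with probability $q$. Give each cell $Q$ an independent copy of the underlying probability space, marked by a superscript $Q$. Let $b=q\sum_t\mathbb EV_t/(1-qN)$, and set
$$U^*(x)=q^{-1}\mathbb I[Q(x)\in S]\,U^{Q(x)}(x),$$
$$V^*=(1-q)^{1-N}\sum_t\mathbb I\big[S\cap\{Q_1,\dots,Q_N\}=\{Q_t\}\big]\,(V_t^{Q_t}+b).$$
If $x\in Q_t$, only term $t$ contributes, and it gives $\mathbb E[U(x)V_t]+b$. If $x$ lies in no $Q_t$, independence gives $q\sum_t(\mathbb EV_t+b)=b$. The bounds follow from $qN\le1/2$. $\square$

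### A.2 Upper bounds

Let $\chi:\mathbb R^\ell\to[0,1]$ be smooth and radial, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Let $S_k$ be the Fourier multiplier $\chi(2^{-k}\xi)$. For a key position $y$, write $h=f(\cdot-y)$ and $h_k=S_kh-S_{k-1}h$. Since $g\in L^1$, we have $h=\sum_{k\in\mathbb Z}h_k$.

Let $\mathcal D_k$ be the half-open dyadic cubes of side $2^{-k}$, and let $Q_k(x)$ be the one containing $x$. Let $H$ be the Sobolev space $H^\ell((0,1)^\ell)$, normalized so that point evaluations have norm at most one. Write $u[Q]\in H$ for the restriction of $u$ to $Q$, rescaled to the unit cube. Then $u(x)=\langle\mathrm{ev}_k(x),u[Q_k(x)]\rangle$ with $\|\mathrm{ev}_k(x)\|\le1$.

For $|\beta|\le\ell$, Plancherel's theorem gives $\|\partial^\beta h_k\|_2=O(2^{k|\beta|}\|h_k\|_2)$. Differentiating the kernel of $S_k$ gives $\|\partial^\beta S_kh\|_\infty=O(2^{k|\beta|})$. Hence, for a constant $K_\ell$,
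$$\sum_{Q\in\mathcal D_k}\|h_k[Q]\|^2\le\epsilon_k^2:=K_\ell2^{k\ell}\|h_k\|_2^2,\qquad \|(S_kh)[Q]\|=O(1)\quad(Q\in\mathcal D_k).\tag{3}$$
The numbers $\epsilon_k$ do not depend on $y$. Below, $0/0=0$.

**Proposition A.4.** *Let $W\ge2$, $m\ge1$ and $\pi_k,w_k\ge0$. Choose integer cuts $k_1<\dots<k_m$, and set $k_0=-\infty$ and $k_{m+1}=\infty$. Suppose that*
$$\sum_k\pi_k\le1,\qquad\sum_k\epsilon_k^2/\pi_k\le W,$$
*and that $\sum w_k\le1$ and $\sum\epsilon_k^2/w_k\le1$ over each gap $k_i<k<k_{i+1}$. Then $f$ has positive features of cost $O(mW\log(mW))$. The query features depend only on $W$, the weights and the cuts.*

*Proof.* **Step 1: Hilbert representations.** Give a cube $Q\in\mathcal D_k$ the energy $\|h_k[Q]\|^2/\pi_k$. Let $\nu(Q)$ be the total energy of the dyadic cubes contained in $Q$. By (3), $\nu(\mathbb R^\ell)\le W$.

Form a tree with root $\mathbb R^\ell$ at depth $0$ and nodes $\mathcal D_{k_i}$ at depth $i$. Define a vector $\phi_i(x)$ by giving $\sqrt3\,\phi_i(x)$ three orthogonal components:

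- $\mathrm{ev}_{k_i}(x)$, taken to be zero if $i=0$;
- $\sqrt{w_k}\,\mathrm{ev}_k(x)$ in slot $Q_k(x)$, for each $k_i<k<k_{i+1}$;
- $\sqrt{\pi_k}\,\mathrm{ev}_k(x)$ in slot $Q_k(x)$, for each $k\in\mathbb Z$.

Then $\|\phi_i(x)\|\le1$, and $\phi_i$ does not depend on $h$. Each of the following functions has the form $\langle\phi_i(x),a\rangle$.

1. On a node of depth $i$, the functions $S_{k_i}h$ and $\sum_{k<k_{i+1}}h_k$, with $\|a\|=O(1)$. This uses the first two components, (3) and the gap condition. Here $S_{-\infty}h=0$.
2. For any collection $\mathcal C$ of dyadic cubes, the function $\sum_k\mathbb I[Q_k(x)\in\mathcal C]\,h_k(x)$, with $\|a\|^2$ equal to three times the energy of $\mathcal C$.

**Step 2: pieces.** Call a node *heavy* if it is the root or if $\nu(Q)>1$. The heavy nodes form a finite subtree with at most $W$ leaves. For a heavy node $Q$, let $d(Q)$ be its number of heavy children $Q'$, and let $\mu(Q)=\nu(Q)-\sum_{Q'}\nu(Q')$. Then $\sum_Q\mu(Q)\le W$, and the regions $Q\setminus\bigcup Q'$ partition $\mathbb R^\ell$.

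Call $Q$ *plain* if it has exactly one heavy child $Q'$ and $\lfloor\nu(Q)\rfloor=\lfloor\nu(Q')\rfloor$. The heavy nodes with $d\ne1$ number at most $2W$, and their degrees sum to at most $2W$. The nonnegative integers $\lfloor\nu(Q)\rfloor-\sum_{Q'}\lfloor\nu(Q')\rfloor$ sum to at most $W$. So there are at most $3W$ non-plain heavy nodes, and therefore at most $3W$ maximal paths of plain nodes.

We group the regions into pieces of two kinds. Each piece has a top node and a *type* $(i,j,n)$, where $n$ is called its *size*. We apply Lemma A.2 with the map $\phi_i$, the parameter $n$, and the nodes of depth $j$ as cells. If $j=m+1$, we use a single cell.

*Node pieces.* The region of a non-plain heavy node $Q$ of depth $i$ has type $(i,i+1,n)$, where $n$ is the least power of two with $n\ge2+d(Q)+\mu(Q)$. Let $Z$ be the set of its heavy children, and let $a_0$ represent $\sum_{k<k_{i+1}}h_k$. For every other child $C$, let $a_C$ come from item 2, applied to the cubes contained in $C$. All remaining $a_C$ are zero. Then $\|a_C\|^2=3\nu(C)\le3$ and $|Z|+\sum\|a_C\|^2\le3n$.

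There are $O(m\log W)$ possible types of node piece, and the sizes of these pieces sum to $O(W)$.

*Path pieces.* Split the depths occupied by each maximal plain path into $O(\log(m+1))$ dyadic intervals $[i,j)$. Let $Q$ be the node of the path at depth $i$, and let $Q'$ be its heavy descendant at depth $j$. The corresponding regions have union $Q\setminus Q'$, to which we give type $(i,j,2)$.

On this piece, $h-S_{k_i}h$ involves only cubes contained in $Q$ and not in $Q'$. Their energy is $\nu(Q)-\nu(Q')<1$. So one vector $a_0$ of norm $O(1)$ represents $h$ there. Take $Z=\{Q'\}$ and all $a_C=0$.

There are $O(m)$ possible types of path piece, and the sizes of these pieces sum to $O(W\log(m+1))$.

Lemma A.2 applies to all pieces with one constant $A$. For each piece it represents a function that equals $e^h-\delta_0$ on the piece and vanishes on the rest of its top node. The query feature depends only on the type.

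**Step 3: assembly.** Treat the two kinds separately. Let $W'$ be the bound just obtained on the total size of the pieces of one kind. For each type $(i,j,n)$ with $n\le W'$, apply Lemma A.3 to the nodes of depth $i$, with
$$q=\theta n/W',\qquad\theta=\delta_0/(4K).$$
Pieces of one type have distinct top nodes. The products $qN$ sum to at most $\theta$ over the types of each kind, so the constants $b$ sum to at most $\delta_0$.

Adding over all types gives $e^h-\delta_0+\sum b$. One further type, with $U=1$ and $V=\delta_0-\sum b\in[0,1]$, makes the total exactly $e^h$.

For each type $t$, the product of the features is at most a number $\kappa_t=O(W')$ that does not depend on $h$. Let $\kappa=\sum_t\kappa_t=O(mW\log(mW))$. Choose type $t$ with probability $\kappa_t/\kappa$, and multiply its key feature by $\kappa/\kappa_t$. $\square$

**Proof of Theorem 4.1.** *(c)* Write $p(t)$ for the value of $p$ at radius $t$. Let $\pi_k$ be a small constant times $2^{k\ell}p(2^{k-1})$. Comparison with the $p$-mass of $\{2^{k-2}<|\xi|\le2^{k-1}\}$ gives $\sum\pi_k\le1$. By monotonicity,
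$$\epsilon_k^2=O(\pi_k)\int_{2^{k-1}\le|\xi|\le2^{k+1}}|g|^2/p,$$
so we may take $W=O(\sigma^2)$.

Any summable sequence $w_k\ge0$ admits at most $1+\sum w_k$ cuts such that each gap has sum at most one: cut wherever the partial sums reach a new positive integer. The choice $w_k=W\pi_k$ is oblivious and gives $m=O(\sigma^2)$. For an individual $f$, take $w_k=\epsilon_k$. Cauchy–Schwarz gives $\sum\epsilon_k\le\sqrt W$, so $m=O(\sigma)$.

*(b)* By (c), we may assume $T\le\sigma^2$. If the components have weights $\gamma_t$ and standard deviations $s_t$, then $\pi_k=O(\sum_t\gamma_t2^{-|k-\log_2s_t|})$. Take $w_k=W\pi_k$, and cut at every $k$ within $O(\log\sigma)$ of some $\log_2s_t$. The remaining $w_k$ sum to at most one, and $m=O(T\log\sigma)$.

*(a)* After a linear change of variables, $p$ is standard. Redefine $h_0=S_0h$ and $h_k=0$ for $k<0$. Then (3) holds with $\epsilon_k^2=O(\sigma^216^{-k})$. For $k\ge0$ take $\pi_k=4^{-k-1}$ and $w_k=W\pi_k$, with $W=O(\sigma^2)$. Cut at every level from $0$ to $\log_2\sigma+O(1)$.

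Repeat the proof of Proposition A.4, making the region of every heavy node a node piece. The root has size $O(\sigma^2)$, and we give it rate $q=\theta$. Every other node has at most $2^\ell$ children, so it can be given size $2^\ell$. Level $k$ has $O(\sigma^24^{-k})$ heavy nodes, and we give it rate $q=\theta2^k/\sigma^2$. For a small constant $\theta$, Lemma A.3 applies and $\sum b\le\delta_0$. The cost is $O(\sigma^2+\sum_k\sigma^22^{-k})=O(\sigma^2)$.

*(d)* View complex $L^2(p)$ as a real Hilbert space. Apply Lemma A.1 with $\phi(x)=e^{2\pi\mathrm i\xi^\top x}$ and $a(y)=e^{2\pi\mathrm i\xi^\top y}\,\bar g/p$. $\square$

### A.3 Lower bounds

We prove parts (a) and (b) of Theorem 4.2 together. Set
$$m=\min(T-1,\lfloor\sigma^2/600\rfloor)\ \text{ in case (a)},\qquad m=\min(T-1,\lfloor\sqrt\sigma\rfloor)\ \text{ in case (b)}.$$
We must show that the second moment is $\Omega(m\sigma^2/\log^6\sigma)$.

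Let $m'=\min(m,\lfloor\sigma^2/(600m)\rfloor)$, so that $m'=m$ in case (b). By Bertrand's postulate, there is a prime $P\ge3$ with $\sigma^2/200\le mm'P\le\sigma^2/100$. Put
$$\Lambda=\lceil\sigma^2\rceil,\qquad b=\Lambda P,\qquad n_k=b^{m+1-k}\quad(0\le k\le m).$$
A *residue* means a nonzero quadratic residue modulo $P$. We identify $\mathbb R$ with the first coordinate axis.

**Step 1: the masks.** A *design* $\tau$ consists of $m'$ active levels in $\{1,\dots,m\}$ and a tuple $A_{k,u}\in\mathbb Z_{n_k}^m$ for every level $k$ and residue $u$.

For each active $k$ and each integer $u$ with $0<|u|<P$ that is a residue, place a *window*
$$\exp\big(-\|z-u\Lambda n_k\|^2/(\Lambda n_k^2)\big).$$
Inside it, place a *pinhole* $\exp(-\sigma^2\|z-z_0\|^2)$ at each integer $z_0=u\Lambda n_k+a$ such that $|a|<n_k$ and $a\bmod n_k$ occurs in $A_{k,u}$. Define
$$f_\tau=\log16\cdot\Big(\sum\text{windows}-\sum\text{pinholes}\Big).$$

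The intervals $|z-u\Lambda n_k|<\Lambda n_k/2$, over all $k$ and all $0<|u|<P$, are disjoint. At a point of the axis, the windows whose intervals miss that point contribute at most $3me^{-\Lambda/4}=o(1)$. All pinholes but the nearest also contribute $o(1)$. Both sums decrease off the axis, so they lie in $[0,1+o(1)]$ everywhere, and $|f_\tau|\le3$.

Let $p_k$ and $p_0$ be the Fourier transforms of a level-$k$ window and of a pinhole, each centered at the origin. These are centered Gaussian densities. Put $p=\frac12p_0+\frac1{2m}\sum_{k=1}^mp_k$.

We have $g=\log16\cdot(\sum_kp_kD_k-p_0D_0)$, where $D_k$ is the exponential sum over the corresponding centers. The integral $\int p_k|D_k|^2$ is the sum of the bump over all differences of centers, so it is at most twice the number of centers. An active level has at most $P$ windows, and a window has at most $2m$ pinholes. By Cauchy–Schwarz,
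$$\int|g|^2/p\le(\log16)^2\,(2m\cdot2m'P+2\cdot4mm'P)\le\sigma^2 .$$
Hence $f_\tau\in\mathcal F(p,\sigma)$.

**Step 2: choice of design.** For a nontrivial character $\chi$ of $\mathbb Z_{n_k}$, let $\rho_{k,u}(\chi)$ be its average over $A_{k,u}$. Define
$$\lambda=4\sqrt{(\log\sigma)/m},\qquad e_{k,u}(\chi)=(|\rho_{k,u}(\chi)|-\lambda)_+\in[0,1].$$
For uniformly random tuples, Hoeffding's inequality gives
$$\Pr[\sqrt m\,e_{k,u}(\chi)>s]\le4\sigma^{-4}e^{-s^2/4}\qquad(s\ge0).\tag{4}$$

In case (a), let $\tau$ be uniformly random.

In case (b), we fix one design. By (4) and $P\le\sigma^2$, we have $\mathbb E\exp(\sqrt m\sum_ue_{k,u}(\chi))\le2$. A union bound over the at most $mb^m$ pairs $(k,\chi)$ gives a design such that
$$\mathbb E_u\,e_{k,u}(\chi)\le\eta=O(m^{5/2}\sigma^{-2}\log\sigma)\qquad\text{for all }k,\chi,\tag{5}$$
where $u$ is a uniform residue. Since $m\le\sqrt\sigma$, we have $\eta/\lambda^2=O(\sigma^{-1/4})\le1/100$.

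**Step 3: a test functional.** Draw $\tau$ as above, a uniform active level $k$, and a uniform integer $y\in[0,n_0)$. Split the base-$b$ digits of $y$, most significant first, as $(y_{<k},y_k,y_{>k})$, with $y_k\in\mathbb Z_b$ and $y_{>k}\in\mathbb Z_{n_k}$. Set $x_{<k}=y_{<k}$, and complete $x$ in one of four ways.

- $\mu_+$: $x_k=y_k+\Lambda u$ for a uniform residue $u$, and $x_{>k}$ is uniform.
- $\mu_-$: the same, with $u$ a uniform quadratic non-residue.
- $\mu_\circ$: $x_k$ is as in $\mu_+$, and $x_{>k}=y_{>k}+a$ for a uniform entry $a$ of $A_{k,u}$.
- $\mu_*$: both $x_k$ and $x_{>k}$ are uniform.

In each case $x$ is uniform and independent of $(\tau,k,u)$. Regard the pair $(y,\tau)$ as the key, and let
$$w=\mu_+-\mu_--2\mu_\circ-\tfrac1{25}\mu_*.$$

Under $\mu_+$, the difference $x-y$ is within $n_k$ of a window center. It is a pinhole center with probability at most $m/n_k\le1/4$, and otherwise $e^{f_\tau(x-y)}\ge15$. Under $\mu_-$ and $\mu_\circ$, we have $f_\tau(x-y)=o(1)$. So features with relative bias at most $1/10$ satisfy
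$$\mathbb E\,w(UV)\ge10-1.2-2.4-1>5.\tag{6}$$

**Lemma A.5.** *Let $S$ be a set of queries of measure $\bar\alpha$, and let $S'$ be a set of keys of measure $\bar\beta$. Then*
$$w(S\times S')\le\Delta\sqrt{\bar\alpha\bar\beta},\qquad\Delta=O\Big(\frac{\log^2\sigma}{\sigma\sqrt m}\Big).$$

*Proof.* Consider the martingales $\alpha_k=\Pr[S\mid x_{\le k}]$ and $\beta_k=\Pr[S'\mid\tau,y_{\le k}]$. If $\theta\ge0$ is non-decreasing and 1-Lipschitz, then
$$\sum_{k=1}^m\mathbb E\big(\theta(\alpha_k)-\theta(\alpha_{k-1})\big)^2\le2\|\theta\|_\infty\,\bar\alpha,\tag{7}$$
and likewise for $\beta_k$. To see this, let $\Psi(t)=2\int_0^t\theta$. Then $\Psi(t)-\Psi(s)-\Psi'(s)(t-s)\ge(\theta(t)-\theta(s))^2$. Take expectations along the martingale, telescope, and use $0\le\Psi(t)\le2\|\theta\|_\infty t$.

*Avoiding pinholes forces low density.* Condition on $\tau$, $k$, $y_{\le k}$ and a residue $u$. Let $s,s'$ be the indicators of $S,S'$ as functions of the trailing digits. Their means are $\alpha=\alpha_k$ and $\beta=\beta_k$. Define $\zeta,\zeta'\in[0,1]$ by
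$$\alpha\zeta=\sum_{\chi\ne1}|\hat s(\chi)|^2e_{k,u}(\chi),\qquad\beta\zeta'=\sum_{\chi\ne1}|\hat s'(\chi)|^2e_{k,u}(\chi),$$
with value zero if the corresponding mean is zero.

The conditional $\mu_+$-measure of $S\times S'$ is $\alpha\beta$. By Parseval and Cauchy–Schwarz, its conditional $\mu_\circ$-measure is at least $\alpha\beta-(\lambda+\sqrt{\zeta\zeta'})\sqrt{\alpha\beta}$, and it is also nonnegative. So the conditional value $D$ of $\mu_+-2\mu_\circ$ satisfies
$$D\le\min\big(\alpha\beta,\ (\lambda+\sqrt{\zeta\zeta'})^2\big).$$

Put $t_j=2^{j+2}\lambda^2$ for $0\le j\le J=\lceil\log_2m\rceil$, and $t_{-1}=0$. Note that $t_J\ge1$. Define
$$\theta_j(\alpha)=\min(\alpha,t_j)-\min(\alpha,t_{j-1}),\qquad\vartheta_j(\beta)=\min(\beta,2^{1-j}),\qquad\Theta=\sum_{j=0}^J\theta_j(\alpha)\vartheta_j(\beta).$$
Then
$$\min(\alpha\beta,t_0)\le\int_0^\alpha\min(\beta,t_0/t)\,dt\le\Theta\le\alpha\beta.$$
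Thus $D\le\Theta$ outside the event $E=\{\zeta\zeta'>\lambda^2,\ \alpha\beta>t_0\}$. On $E$ we have $D\le\min(\alpha\beta,4\zeta\zeta')\le2\sqrt{\alpha\beta\zeta\zeta'}$. Using $\Theta\le\alpha\beta$ under $\mu_-$, we obtain
$$w(S\times S')\le(\mu_+-\mu_-)(\Theta)+\mathbb E[D\,\mathbb I_E]-\tfrac1{25}\mu_*(S\times S').\tag{8}$$

*The main term.* Fix $\tau$, $k$ and $y_{<k}$. In the $k$-th digit, $\mu_+-\mu_-$ is a convolution form on $\mathbb Z_b$. Its multipliers are Gauss sums times $2/(P-1)$, so it has norm at most $3/\sqrt P$, and it annihilates constants. We may therefore subtract $\theta_j(\alpha_{k-1})$ and $\vartheta_j(\beta_{k-1})$ from the two factors of each term of $\Theta$.

The level $k$ is uniform on $m$ values, and given $\tau$ it is uniform on $m'$ values. Cauchy–Schwarz and (7) give
$$(\mu_+-\mu_-)(\Theta)\le\frac3{\sqrt P}\sum_{j=0}^J\Big(\frac{2t_j\bar\alpha}m\cdot\frac{2^{2-j}\bar\beta}{m'}\Big)^{1/2}=O\Big(\frac{(J+1)\lambda}\sigma\Big)\sqrt{\bar\alpha\bar\beta}.$$

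*The event $E$ in case (a).* By (4), $\mathbb E[\alpha\zeta]\le4\sigma^{-4}\bar\alpha$. Hence $\mathbb E[D\,\mathbb I_E]\le4\sigma^{-2}\sqrt{\bar\alpha\bar\beta}$. This suffices because $m\le\sigma^2$.

*The event $E$ in case (b).* By (5), both $\mathbb E[\zeta\mid k,x_{\le k}]$ and $\mathbb E[\zeta'\mid k,y_{\le k}]$ are at most $\eta$. On $E$ we have $\zeta,\zeta'>\lambda^2$ and $\alpha,\beta>t_0$. By Markov's inequality, the part of $E$ where $\alpha_k\le2\alpha_{k-1}$ contributes at most
$$2\,\mathbb E\big[\alpha_{k-1}\beta_k\,\mathbb I[\zeta'>\lambda^2]\big]\le2\eta\lambda^{-2}\,\mathbb E[\alpha_{k-1}\beta_{k-1}]\le\tfrac1{50}\mu_*(S\times S').$$
The same bound holds where $\beta_k\le2\beta_{k-1}$. The last term of (8) cancels these two contributions.

On the rest of $E$, both densities more than double. If $\alpha_k>2\alpha_{k-1}$ and $\alpha_k\in(t_{j-1},t_j]$ with $j\ge1$, the squared increment of $\min(\cdot,t_j)$ is at least $\alpha_kt_j/8$. So (7) gives
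$$\mathbb E\big[\alpha_k\,\mathbb I[\alpha_k>\max(2\alpha_{k-1},t_0)]\big]\le16J\bar\alpha/m,$$
and likewise for $\beta_k$. By Cauchy–Schwarz, the remaining contribution is at most $(32J\eta/m)\sqrt{\bar\alpha\bar\beta}$. This has the required size because $m^2\le\sigma$. $\square$

**Step 4: from sets to features.** Suppose that the second moment is at most $M$. We may assume $1\le M\le\sigma^4$. For each realization, let $\|U\|$ and $\|V\|$ be the $L^2$ norms over queries and keys. Then $\mathbb E[\|U\|\|V\|]\le\sqrt M$.

Put $t=4\sqrt M$, $\tilde U=\min(U,t\|U\|)$ and $\tilde V=\min(V,t\|V\|)$. Under $\mu_+$, truncation occurs with probability at most $2/t^2$, so it lowers the expected product by at most $\sqrt{2M}/t<1$. The other terms of $w$ have negative coefficients. By (6), $\mathbb E\,w(\tilde U\tilde V)\ge4$.

Splitting the following integral at $\|U\|$ and applying Cauchy–Schwarz gives
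$$\int_0^{t\|U\|}\Pr\nolimits_x[U>s]^{1/2}\,ds\le(1+\sqrt{\log t})\,\|U\|.$$
Since the features are nonnegative, $\tilde U\tilde V=\iint\mathbb I[\tilde U>s]\,\mathbb I[\tilde V>s']\,ds\,ds'$ over $s,s'>0$. Lemma A.5 now yields $4\le\Delta(1+\sqrt{\log t})^2\sqrt M$. Hence $M=\Omega(m\sigma^2/\log^6\sigma)$, which proves (a) and (b).

**Part (c).** Take $m=m'=1$, omit the pinholes, and let $p=p_1$. The Gauss sum bound gives
$$|(\mu_+-\mu_-)(UV)|\le3P^{-1/2}\|U\|\|V\|$$
for all complex functions $U,V$. For features of $e^f$, the expectation of $(\mu_+-\mu_-)(UV)$ is at least $8$. So $M=\Omega(P)=\Omega(\sigma^2)$.

Next apply the same bound to $U=e^{2\pi\mathrm i\xi^\top x}$ and $V=e^{-2\pi\mathrm i\xi^\top y}$, and integrate against $g$. This gives $\log16-o(1)\le3P^{-1/2}\|g\|_1$. A linear change of variables gives any other centered Gaussian. $\square$

### A.4 Gaussian mixture RPEs

**Proof of Theorem 4.3.** We follow Chattopadhyay, Mande and Sherif (2020). Choose rationally independent numbers $\omega_e$, indexed by the edges of the complete graph on $m$ vertices. Let
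$$f(z)=-e^{-\|z\|^2/s^2}\sum_{v=1}^m\ \prod_{v'\ne v}\frac{1+\operatorname{sgn}(v-v')\cos(2\pi\omega_{vv'}z_1)}2 .$$
The sum is the expected number of sinks in a random tournament, so it lies in $[0,1]$. Its Fourier coefficients are real, with absolute sum at most $m$. Thus $g$ is a real combination of Gaussians. Taking absolute values of the coefficients and normalizing gives $p$ with $|g|\le mp$.

By Kronecker's theorem, each binary edge vector $x$ has a position $r_x$ on the first axis with $\omega_er_x$ arbitrarily close to $x_e/2$ modulo one, for all $e$. For large $s$, the value $e^{f(r_x-r_y)}$ is within $1\%$ of $1/e$ if the tournament $x\oplus y$ has a sink, and within $1\%$ of $1$ otherwise.

Let $\bar F$ be the mean of $UV$ over the features and uniform $x,y$. For large $m$, we have $\bar F\ge0.85$. Conditionally on $v$ being a sink, the mean is at most $0.41<\bar F/2$.

For one realization, let $\bar U,\bar V$ be the averages over positions. Realizations with $\bar U\bar V=0$ contribute nothing. Let $\mathcal K$ be the sum of the relative entropies of the densities $U/\bar U$ and $V/\bar V$ from uniform. Let $a_v,b_v$ be their marginal densities on the edges at $v$, and let $\mathcal K_v$ be the corresponding sum. Each edge meets two vertices, so Shearer's inequality gives $\sum_v\mathcal K_v\le2\mathcal K$.

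Given that $v$ is a sink, the average of $UV$ is $\bar U\bar V\,\mathbb E_z[a_v(z\oplus z_v)b_v(z)]$ for a fixed pattern $z_v$. By $ab\ge\min(a,1)+\min(b,1)-1$ and Pinsker's inequality, this is at least $\bar U\bar V(1-\sqrt{\mathcal K_v})$.

Write $\mathbb E'$ for expectation over the features with weight $\bar U\bar V/\bar F$. Averaging over $v$ gives $1/2\ge1-\sqrt{2\,\mathbb E'\mathcal K/m}$, so $\mathbb E'\mathcal K\ge m/8$. If the second moment is $M$, Jensen's inequality gives
$$\bar F\,\mathbb E'\mathcal K=\mathbb E[UV\log(UV)]-\mathbb E[\bar U\bar V\log(\bar U\bar V)]\le\bar F\log(M/\bar F)-\bar F\log\bar F.$$
Hence $M\ge\bar F^2e^{m/8}\ge\frac12e^{m/8}$. $\square$

### A.5 Local RPEs

**Proof of Theorem 4.4.** An integer interval is a disjoint union of dyadic intervals, with at most two of each length. So the window around $y$ splits into dyadic boxes that occupy distinct slots among $D$ slots, each slot having a fixed box shape. Fill the unused slots with a dummy box that contains no position.

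Choose a slot uniformly. Mark each box of its shape, and the dummy, independently with probability $q=1/(1+\gamma D)$. Let $U(x)=1/q$ if the box containing $x$ is marked, and let $V(y)=1/q$ if the box of $y$ in this slot is marked. Otherwise they are zero.

Given the slot, $\mathbb E[UV]$ is $1/q$ if the two boxes coincide and $1$ if they do not. They coincide in exactly one slot when $x$ is in the window, and in none otherwise. So $\mathbb E[UV]$ equals $1+(1/q-1)/D=e^C$ in the window and $1$ outside it. The cost is $q^{-2}$.

For the lower bound we use the nuclear norm, as in Otsuka et al. (2026, Lemma 1). On a cube of $L$ positions, the mask $\mathbf F=\mathbb E[UV^\top]$ satisfies $\|\mathbf F\|_*\le L\sqrt M$. It equals the all-ones matrix plus $\gamma$ times a tensor product of band matrices.

Szegő's theorem states that the eigenvalues of large Hermitian Toeplitz matrices are asymptotically distributed as their symbol. So this tensor product has nuclear norm $(\mathcal L+o(1))L$, and $\sqrt M\ge\gamma\mathcal L-1$. Since also $M\ge1$, we get $\sqrt M\ge(1+\gamma\mathcal L)/3$. $\square$

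### A.6 Discussions on the theoretical results

**Signed features do not pay for scales.** Let $p$ be radial and non-increasing, and use the notation of Appendix A.2 with $y=0$. The classical telescoping argument for compositions writes
$$e^f-1=\sum_kh_km_k,\qquad m_k=\int_0^1e^{S_{k-1}f+th_k}\,dt.$$
Here $\|\partial^\beta m_k\|_\infty=O(2^{k|\beta|})$ for $|\beta|\le\ell$. By the product rule, Plancherel and Cauchy–Schwarz, the Fourier transform of $h_km_k$ has $L^1$ norm $O(\epsilon_k)$. Since $\sum\epsilon_k=O(\sigma)$, Fourier sampling gives signed features for $e^f$ with second moment $O(\sigma^2)$. The extra factor in Theorem 4.2(b) therefore comes from nonnegativity.

**Deterministic features.** Suppose $\sum_{t\le R}u_t(x)v_t(y)$ approximates $e^{f(x-y)}$ within relative error $1/10$, with nonnegative factors. Choosing $t$ uniformly and setting $U=Ru_t$ and $V=v_t$ gives second moment $O(R)$. So Theorems 4.2 and 4.3 also bound the width of every deterministic or learned nonnegative feature map, on the finite position sets used in their proofs. For width, as opposed to cost, the factor $\log L$ in (2) remains between the upper and lower bounds.
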